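# SIEVE ESTIMATORS IN SEMIMARTINGALE REGRESSION MODELS WITH A SINGULAR DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the semimartingale regression model of McKeague (1986a,b) when the replicates share a covariate path, so that the design matrix is singular at every instant. The coefficients are deterministic, the covariate is a continuous Itô process which diffuses in all null directions of the design, and the noise is orthogonal to it.

For coefficients of any Hölder order $\beta>0$, with Wiener or Poisson noise, the minimax rate is $n^{-\beta/(2\beta+1)}$ for the integrated coefficients and $n^{-2\beta^2/(2\beta+1)^2}$ for their values at a point. Integrated and smoothed sieve estimators attain these rates. With a Brownian covariate the unsmoothed estimator is polynomially slower. For external covariates we prove a functional central limit theorem under undersmoothing. If the covariate does not concentrate near hyperplanes, one confidence band is valid over a whole $L^2$ ball and has minimax width, up to a logarithmic factor, for every $\beta$ up to the order of the sieve.

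*Key words and phrases:* Aalen's model, collinearity, method of sieves, minimax rate, adaptive confidence band, time-varying cointegration.

## 1. Introduction

McKeague (1986a,b) used the method of sieves to estimate the deterministic function $\alpha=(\alpha_1,\dots,\alpha_p)'$ from $n$ replicates

$$X_i(t)=X_i(0)+\int_0^tY_i(s)'\alpha(s)\,ds+M_i(t),\qquad t\in[0,1],\tag{1.1}$$

with predictable covariates $Y_i$ and martingale errors $M_i$. The point process case is the additive risk model of Aalen (1980). That theory needs the design matrix $n^{-1}\sum_iY_i(t)Y_i(t)'$ to be asymptotically nonsingular. So does the later theory of Aalen's estimator (Huffer and McKeague, 1991; Andersen et al., 1993).

The requirement fails as soon as the model contains an intercept and a covariate common to all subjects. If $Z(t)$ is the level of an air pollutant and the intensity is $\alpha_1(t)+\alpha_2(t)Z(t)$, no two subjects ever differ in exposure, and Aalen's estimator does not exist.

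More generally, let $Y_i=Y\xi_i$, where $Y$ is a common $p\times r$ matrix process, $r<p$, and the individual covariates $\xi_i$ have a nonsingular design. Then $X=\int(\sum\xi_i\xi_i')^{-1}\sum\xi_i\,dX_i$ satisfies

$$dX(t)=Y(t)'\alpha(t)\,dt+n^{-1/2}\,dM(t)\tag{1.2}$$

for an $r$-dimensional martingale $M$. We take (1.2) as our model, with one path of $(X,Y)$ observed. At each instant it gives $r$ equations for $p$ unknowns.

We determine how well $\alpha$ and $A(t)=\int_0^t\alpha(s)ds$ can be estimated when $Y$ behaves locally like a nondegenerate diffusion. Under the conditions of Section 2, the optimal rates for Hölder smoothness $\beta$ compare with the classical ones as follows.

| Target | Nonsingular design | Singular design |
|---|---|---|
| $A$ | $n^{-1/2}$ | $n^{-\beta/(2\beta+1)}$ |
| $\alpha(t)$ | $n^{-\beta/(2\beta+1)}$ | $n^{-2\beta^2/(2\beta+1)^2}$ |

Thus the usual exponent $2\beta/(2\beta+1)$ for the squared error at a point is replaced by its square.

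On a cell of length $1/d$ the covariate moves by about $d^{-1/2}$, so least squares magnifies both the noise and the approximation error by $\sqrt d$. To leading order, however, the magnified approximation error is an odd function of the Brownian increments on the cell. It therefore cancels across cells like a sum of martingale differences. To profit from this, one fits on a fine scale and averages on a coarser one, which is what the smoothed sieve estimator of McKeague (1986b) does. The size of this error can also be read from the residuals, and this leads to an adaptive confidence band.

The closest earlier work concerns time-varying cointegration, a discrete-time counterpart of (1.2) with Brownian covariates. Park and Hahn (1999) studied a Fourier sieve. Phillips, Li and Gao (2017) and Li, Phillips and Gao (2020) studied kernel estimators, allowing endogenous regressors. They handled the degenerate local design by a path-dependent rotation, and our rescaling in Section 4 is a version of it. These estimators of the coefficient function use one smoothing scale, and we know of no minimax theory for the problem.

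The use of a covariate's fine-scale variation to separate a *constant* coefficient from a smooth trend appears in Dominici, McDermott and Hastie (2004) and Datta and Stein (2025). Fan and Zhang (1999) used two-step smoothing with nonsingular designs, and Mykland and Zhang (2009) aggregated blockwise regressions of semimartingales. At $\beta=1/2$ our rates are $n^{-1/4}$ and $n^{-1/8}$, as in volatility estimation with measurement error (Gloter and Jacod, 2001; Hoffmann, Munk and Schmidt-Hieber, 2012).

Section 2 treats the integrated estimator and Section 3 the smoothed estimator. The proofs are collected in Section 4.

## 2. Rates and asymptotic distributions

Fix an integer $m\ge1$. Let $\mathcal P$ be the space of $\mathbb R^p$-valued polynomials on $[0,1]$ of degree less than $m$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

The sieve consists of the functions which are polynomials of degree less than $m$ on each cell $[t_l,t_{l+1})$, where $t_l=l/d$. For $m=1$ and $d$ a power of two it is the Walsh sieve. Let the columns of $\Phi(t)$ form an orthonormal basis of the sieve, and set

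$$H=\int_0^1\Phi'YY'\Phi\,dt,\qquad \hat\alpha_d(t)=\Phi(t)H^{-1}\int_0^1\Phi'Y\,dX,\qquad \hat A_d(t)=\int_0^t\hat\alpha_d(s)\,ds.\tag{2.1}$$

A generalized inverse is used if $H$ is singular. Let $\alpha_{[d]}$ be the $L^2$ projection of $\alpha$ on the sieve and $A_{[d]}(t)=\int_0^t\alpha_{[d]}$.

The class $\Sigma(\beta,L)$ consists of the functions with

$$\sup_t|\alpha(t)|+\sup_{s\ne t}\frac{|\alpha^{(k)}(t)-\alpha^{(k)}(s)|}{|t-s|^{\beta-k}}\le L,$$

where $k$ is the largest integer less than $\beta$. We always take $0<\beta\le m$, so that $\sup|\alpha-\alpha_{[d]}|\le Cd^{-\beta}$ on this class.

Let $Q(t)$ be the orthogonal projection on the null space of $Y(t)'$. Our basic assumptions, relative to a filtration $(\mathcal F_t)$, are these.

**(A1)** $dY=\mu\,dt+\sum_{i=1}^q\sigma_i\,dW_i$, where $W$ is a standard Wiener process. For every $k$, the $k$th moments of $Y(t)$, $\mu(t)$ and $\sigma_i(t)$ are bounded in $t$, and $E|\sigma_i(t)-\sigma_i(s)|^k\le C_k|t-s|^{k/2}$.

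**(A2)** $Y(t)$ has rank $r<p$, and
$$|Y(t)'e|^2+\sum_i|\sigma_i(t)'Q(t)e|^2\ge\kappa(t)|e|^2,\qquad e\in\mathbb R^p,$$
where $\kappa(t)>0$ and $\sup_tE\kappa(t)^{-k}<\infty$ for every $k$.

**(A3)** $M$ is a square integrable martingale with $d\,\mathrm{tr}\langle M\rangle\le C\,dt$, $|\Delta M|\le Cn^{-1/2}$ and $\langle M,W\rangle=0$.

Conditions (A1) and (A2) hold for $Y=(1,Z')'$ if $Z$ is a uniformly elliptic diffusion with Lipschitz coefficients whose initial value has all moments. In that case one can take $\kappa=c/(1+|Z|^2)$. They also hold for the bounded covariate $Z=1/(1+e^{-W})$.

The orthogonality in (A3) is automatic for point processes, and it allows the covariate to react to the past of $X$. The law of $(Y,M)$ may depend on $n$ and $\alpha$, provided the bounds in the assumptions do not. Covariates with jumps and noise correlated with $W$ are not covered.

Some results need further assumptions. Let $\mathcal Y$ be the $\sigma$-field generated by the paths of $Y,\mu,\sigma$ and $W$.

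**(S1)** $(n/d)\,\|\alpha-\alpha_{[d]}\|^2\to0$.

**(B1)** $(Y,\mu,\sigma,W)$ does not depend on $n$. The process $M$ is also a martingale for $(\mathcal F_t\vee\mathcal Y)$, with $d\langle M\rangle=v_n\,dt$ and $|v_n|\le C$. Moreover $\int_0^1|v_n-v|\,dt\to0$ in probability for a $\mathcal Y$-measurable process $v$.

**(B2)** $P(|Y(t)'e|\le x)\to0$ as $x\downarrow0$, uniformly in $t$, in nonrandom unit vectors $e$, and in $n$ and $\alpha$.

**(C1)** The law of $(Y,\mu,\sigma,W)$ depends on neither $n$ nor $\alpha$, and one of the following holds.

- (a) $M$ is a standard Wiener process independent of $\mathcal Y$.
- (b) $r=1$, $Y$ is bounded, and $Y'\alpha^0\ge c>0$ for some constant vector with $|\alpha^0|<L$. Given $\mathcal Y$, the process $nX$ is Poisson with intensity $nY'\alpha$. Only $\alpha$ with $Y'\alpha\ge0$ are admitted.

For $Y=(1,Z')'$ satisfying (A1), condition (B2) holds if the densities of the $Z(t)$ are uniformly bounded.

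**Theorem 2.1.** Suppose that (A1)–(A3) hold, $d=d_n\to\infty$ and $d\le n$. Then, uniformly in $\alpha\in L^2$,

$$\sup_t|\hat A_d(t)-A(t)|=O_P\big(\|\alpha-\alpha_{[d]}\|+\sqrt{d/n}\big).$$

In particular, $d\asymp n^{1/(2\beta+1)}$ gives the rate $n^{-\beta/(2\beta+1)}$ uniformly on $\Sigma(\beta,L)$.

**Theorem 2.2.** Suppose that (A1), (A2) and (C1) hold. Let $j$ and $t_*\in(0,1)$ satisfy $P(Q_{jj}(t_*)>0)>0$. There is $c>0$ such that, for all large $n$ and every estimator $T$ based on $(X,Y)$,

$$\sup_{\alpha\in\Sigma(\beta,L)}P\big(|T-A_j(1)|\ge c\,n^{-\beta/(2\beta+1)}\big)\ge c.$$

Since $\mathrm{tr}\,Q=p-r$, some $j$ always qualifies. When $Y=(1,Z')'$, every coefficient of $Z$ does.

To describe the limit distribution, fix $s$, take an auxiliary $q$-dimensional Wiener process $\omega$, and put $\bar U(u)=Y(s)+\sum_iQ(s)\sigma_i(s)\omega_i(u)$. For $e\in\mathbb R^p$ let $P_e\in\mathcal P$ solve

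$$\int_0^1P'\bar U\bar U'P_e\,du=\int_0^1P'Q(s)e\,du\qquad\text{for all }P\in\mathcal P .$$

Define symmetric matrices $\Gamma(s)$ and $G(t)$ by

$$e'\Gamma(s)e=E_\omega\int_0^1P_e'\bar U\,v(s)\,\bar U'P_e\,du,\qquad G(t)=\int_0^t\Gamma(s)\,ds.\tag{2.2}$$

We estimate $G$ by

$$\hat G(t)=n\int_0^t\hat w\,d[X]\,\hat w',\qquad \hat w(s)=d^{-1/2}\Big(\int_0^1\Phi\Big)H^{-1}\Phi(s)'Y(s).$$

**Theorem 2.3.** Suppose that (A1)–(A3), (B1) and (S1) hold, $d\to\infty$ and $d\le n$. Then

$$\sqrt{n/d}\,(\hat A_d-A)\longrightarrow\mathbb M\quad\text{in }C[0,1]^p,$$

stably with respect to $\mathcal Y$. Given $\mathcal Y$, the limit is a continuous centered Gaussian martingale with covariance function $G$. Also $\sup_t|\hat G(t)-G(t)|\to0$ in probability.

For the Walsh sieve with $Y=(1,Z)'$ and $d\langle Z\rangle=\sigma^2dt$, formula (2.2) gives

$$\Gamma_{22}(s)=\frac{v(s)}{\sigma^2(s)}\;E\Big[\Big(\int_0^1\omega^2-\Big(\int_0^1\omega\Big)^2\Big)^{-1}\Big].$$

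The volatility of the covariate thus plays the part that its variance across subjects plays in a nonsingular design.

If $G_{jj}(1)>0$ a.s., Theorem 2.3 gives a band for $A_j$ of the type of Hall and Wellner (1980), with asymptotic level $1-a$:

$$\hat A_{d,j}(t)\pm c_a\sqrt{d/n}\;\hat G_{jj}(1)^{1/2}\Big(1+\frac{\hat G_{jj}(t)}{\hat G_{jj}(1)}\Big).$$

Here $c_a$ is the upper $a$ quantile of the supremum over $[0,\frac12]$ of the absolute value of a Brownian bridge.

This band relies on (S1), and hence on prior knowledge of smoothness. That knowledge can be dispensed with. Define the cumulative residual within cells, and its size, by

$$\hat R_d(t)=\int_{t_l}^t(dX-Y'\hat\alpha_d\,ds)\quad(t_l\le t<t_{l+1}),\qquad \hat B_d=d\,\|\hat R_d\| .$$

Let $\mathcal D_n$ be the set of powers of two in $[n^{1/(2m+1)},n]$. Say that $d$ is *accepted* if $\hat B_d\le(\log n)\sqrt{d/n}$. Let $\hat d$ be the least $d\in\mathcal D_n$ such that all $d'\ge d$ in $\mathcal D_n$ are accepted, and put $\hat d=\max\mathcal D_n$ if there is none. Set

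$$\hat\varrho=(\log n)^2\sqrt{\hat d/n}.$$

**Theorem 2.4.** Suppose that (A1)–(A3) and (B2) hold. For every $L$,

$$\inf_{\|\alpha\|\le L}P\Big(\sup_t|\hat A_{\hat d}(t)-A(t)|\le\hat\varrho\Big)\to1.\tag{2.3}$$

For every $L$ and every $\beta\in(0,m]$,

$$\inf_{\alpha\in\Sigma(\beta,L)}P\Big(\hat\varrho\le\sqrt2\,(\log n)^2\,n^{-\beta/(2\beta+1)}\Big)\to1.\tag{2.4}$$

The band uses neither $\beta$ nor $L$, and no self-similarity is assumed. We have not tried to optimize the logarithmic factor. In the white noise model, by contrast, an interval for a linear functional which is valid over a convex symmetric class must have the minimax length for that class even at the zero function (Low, 1997; Cai and Low, 2004).

## 3. Smoothed sieve estimators

Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^kK(u)du=0$ for $1\le k<m$. Following McKeague (1986b), put

$$\tilde\alpha(t)=\frac1b\int_0^1K\Big(\frac{t-s}b\Big)\hat\alpha_d(s)\,ds .$$

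**Theorem 3.1.** Suppose that (A1)–(A3) hold, $d\le n$, $b\to0$ and $bd\ge1$. For each $t\in(0,1)$, uniformly on $\Sigma(\beta,L)$,

$$\tilde\alpha(t)-\alpha(t)=O_P\Big(b^\beta+b^{-1/2}\big(d^{-\beta}+\sqrt{d/n}\big)\Big).$$

With $d\asymp n^{1/(2\beta+1)}$ and $b\asymp n^{-2\beta/(2\beta+1)^2}$, the rate is $n^{-2\beta^2/(2\beta+1)^2}$.

**Theorem 3.2.** Under the conditions of Theorem 2.2 there is $c>0$ such that, for all large $n$ and every estimator $T$,

$$\sup_{\alpha\in\Sigma(\beta,L)}P\big(|T-\alpha_j(t_*)|\ge c\,n^{-2\beta^2/(2\beta+1)^2}\big)\ge c.$$

The optimal window contains about $n^{1/(2\beta+1)^2}$ cells. The next result shows that the smoothing step cannot be omitted.

**Theorem 3.3.** Let $Y=(1,W)'$, where $W$ and $M$ are independent standard Wiener processes. There is $c>0$ such that, for all $n$, $d$ and $t\in(0,1)$,

$$\sup_{\alpha\in\Sigma(\beta,L)}P\Big(|\hat\alpha_{d,2}(t)-\alpha_2(t)|\ge c\big(d^{1/2-\beta}+d/\sqrt n\big)\Big)\ge c.$$

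In this example no sequence $d_n$ makes the unsmoothed estimator uniformly consistent if $\beta\le\frac12$. If $\beta>\frac12$, none gives a rate better than $n^{-(2\beta-1)/(4\beta+2)}$. For Lipschitz coefficients this is $n^{-1/6}$, against the optimal $n^{-2/9}$.

It matters that $\alpha$ is deterministic, as it is in (1.1). If it could depend on the covariate path, the function $c(-W,1)'$ would be indistinguishable from zero in this example, and it is Hölder of every order below $\frac12$.

## 4. Proofs of the theorems

**Notation.** The letters $c$ and $C$ denote positive constants which do not depend on $n$, $d$, $\alpha$ or the cell. We write $\xi=\mathcal O(a)$ if $(E|\xi|^k)^{1/k}\le C_ka$ for every $k$. Put $\epsilon=\sqrt{d/n}$ and

$$\delta_l(u)=(\alpha-\alpha_{[d]})(t_l+u/d),\qquad R_l(u)=\int_0^u\delta_l,\qquad \rho_l=\|R_l\|,\qquad B_d^2=\frac1d\sum_l\rho_l^2 .$$

Then $\delta_l\perp\mathcal P$ and $R_l(0)=R_l(1)=0$. Also

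$$B_d=d\,\|A-A_{[d]}\|\le\|\alpha-\alpha_{[d]}\|.\tag{4.1}$$

The following objects belong to cell $l$, although we mostly omit the index. For $u\in[0,1]$ let

$$y(u)=Y(t_l+u/d),\qquad \omega(u)=\sqrt d\,[W(t_l+u/d)-W(t_l)],\qquad N(u)=\sqrt d\,[M(t_l+u/d)-M(t_l)].$$

With $Q_l=Q(t_l)$, put

$$D=I-Q_l+\sqrt d\,Q_l,\qquad U=Dy,\qquad \bar U=y(0)+\sum_iQ_l\sigma_i(t_l)\omega_i .$$

Define an operator $\mathcal G$ on $\mathcal P$ and elements $s^1,s^2$ of $\mathcal P$ by

$$\langle P,\mathcal GP_1\rangle=\int_0^1P'UU'P_1\,du,\qquad\langle P,s^1\rangle=\int_0^1P'Uy'\delta_l\,du,\qquad\langle P,s^2\rangle=\epsilon\int_0^1P'U\,dN .$$

Put $z^a=\mathcal G^{-1}s^a$ for $a=1,2$. A bar on $\mathcal G$, $s^a$ or $z^a$ means that $U$ and $y$ are replaced by $\bar U$ and $y(0)$.

The normal equations behind (2.1) separate over the cells. Testing them against $DP$, $P\in\mathcal P$, shows that when the operators $\mathcal G$ are invertible,

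$$(\hat\alpha_d-\alpha_{[d]})(t_l+u/d)=D(z^1+z^2)(u).\tag{4.2}$$

Here $z^1$ is the response to the approximation error and $z^2$ is the response to the noise.

For a $q$-dimensional Wiener process $\omega$, consider the functions

$$f=P_0+\sum_{i=1}^qP_i\omega_i,\tag{4.3}$$

where the $P_i$ are scalar polynomials of degree less than $m$. Let $\lambda(\omega)$ be the minimum of $\|f\|^2$ subject to $\sum_{i\ge0}\|P_i\|^2=1$. Let $\mathcal T(\omega)$ be the space of $\mathbb R^r$-valued functions whose coordinates have the form $\int_0^uf$, with $f$ as in (4.3) and orthogonal to the polynomials of degree less than $m$. The first lemma is proved in the Appendix.

**Lemma 4.1.** (i) $E\lambda(\omega)^{-k}<\infty$ for every $k$.

(ii) $P(\mathrm{dist}(F,\mathcal T(\omega))\le x)\to0$ as $x\downarrow0$, uniformly over nonrandom $F\in L^2$ with $\|F\|=1$.

**Lemma 4.2.** Suppose that (A1)–(A3) hold and $d\le n$. There is an event $\Omega_d\in\mathcal Y$ with $P(\Omega_d^c)\le C/d$ on which every $\mathcal G$ is invertible. The following hold, where each quantity involving $\mathcal G^{-1}$ is understood to be multiplied by $1_{\Omega_d}$.

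(i) $\sup|\bar U|$ and $\bar{\mathcal G}^{-1}$ are $\mathcal O(1)$. Both $\sup|U-\bar U|$ and $\mathcal G^{-1}-\bar{\mathcal G}^{-1}$ are $\mathcal O(d^{-1/2})$.

(ii) $\bar z^1=\mathcal O(\rho_l)$ and $z^1-\bar z^1=\mathcal O(d^{-1/2}\rho_l)$. The same bounds hold for $z^2$ with $\epsilon$ in place of $\rho_l$.

(iii) On $\Omega_d$,
$$(\hat\alpha_d-\alpha_{[d]})(t_l+u/d)=\sqrt d\,\zeta_l(u)+\eta_l(u),\tag{4.4}$$
where $\zeta_l,\eta_l\in\mathcal P$ are $\mathcal O(\rho_l+\epsilon)$. Moreover $\zeta_l$ is $\mathcal F_{t_{l+1}}$-measurable and $E(\zeta_l\mid\mathcal F_{t_l})=0$.

**Proof.** Say that an Itô process on $[0,1]$ has *size* $a$ if its initial value, drift and diffusion coefficients are $\mathcal O(a)$, uniformly in $u$. Its supremum is then $\mathcal O(a)$. By Itô's formula and Hölder's inequality, sizes multiply under products. If $V$ is a matrix process of size $a$, then integration by parts and the Burkholder and Minkowski inequalities give

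$$\int_0^1V\delta_l\,du=-\int_0^1(dV)R_l=\mathcal O(a\rho_l).\tag{4.5}$$

By (A1), $y$ and $\bar U$ have size 1, and $y-y(0)$ has size $d^{-1/2}$. Since $Q_ly(0)=0$, the process $U-\bar U$ starts at zero. Its drift is $d^{-1}D\mu$ and its diffusion coefficients are

$$d^{-1/2}(I-Q_l)\sigma_i+Q_l(\sigma_i-\sigma_i(t_l)).$$

It therefore has size $d^{-1/2}$, and $\mathcal G-\bar{\mathcal G}=\mathcal O(d^{-1/2})$. By (4.5),

$$\bar s^1=\mathcal O(\rho_l),\qquad s^1-\bar s^1=\mathcal O(d^{-1/2}\rho_l).$$

By (A3) and $d\le n$, the martingale $N$ has bounded jumps and a bounded predictable variation. The Burkholder–Rosenthal inequality gives the same two bounds for $s^2$, with $\epsilon$ in place of $\rho_l$.

Each coordinate of $\bar U'P=y(0)'P+\sum_i\omega_i\,\sigma_i(t_l)'Q_lP$ has the form (4.3). By (A2),

$$\langle P,\bar{\mathcal G}P\rangle\ge\lambda(\omega)\kappa(t_l)\|P\|^2,\tag{4.6}$$

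so $\bar{\mathcal G}^{-1}=\mathcal O(1)$ by Lemma 4.1(i). Let $\Omega_d$ be the event that $|\bar{\mathcal G}^{-1}|\,|\mathcal G-\bar{\mathcal G}|\le\frac12$ in every cell, where $|\cdot|$ is the operator norm. Fourth moments give $P(\Omega_d^c)\le Cd\cdot d^{-2}$. On $\Omega_d$ we have $|\mathcal G^{-1}|\le2|\bar{\mathcal G}^{-1}|$ and

$$\mathcal G^{-1}-\bar{\mathcal G}^{-1}=\mathcal G^{-1}(\bar{\mathcal G}-\mathcal G)\bar{\mathcal G}^{-1}.$$

Parts (i) and (ii) follow from Hölder's inequality.

With $z=z^1+z^2$, set $\zeta_l=Q_l\bar z$ and $\eta_l=(I-Q_l)z+\sqrt d\,Q_l(z-\bar z)$. By (4.2) and (ii), it remains only to find the conditional mean of $\zeta_l$.

The process $\omega$ is independent of $\mathcal F_{t_l}$. Replacing it by $-\omega$ changes $\bar U$ to $S\bar U$, where $S=I-2Q_l$. Since $\delta_l$ is deterministic, $\bar{\mathcal G}$ becomes $S\bar{\mathcal G}S$ and $\bar s^1$ becomes $S\bar s^1$. So $Q_l\bar z^1$ changes sign, and its conditional mean is zero.

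Finally, $\bar{\mathcal G}^{-1}$ is a square integrable function of $\omega$ and of $\mathcal F_{t_l}$-measurable variables. It equals its conditional mean plus a stochastic integral with respect to $\omega$. On the other hand, $\bar s^2$ is a stochastic integral with respect to $N$, which is orthogonal to $\omega$ by (A3). Hence $E(\bar{\mathcal G}^{-1}\bar s^2\mid\mathcal F_{t_l})=0$. □

**Proof of Theorem 2.1.** By (4.4), on $\Omega_d$,

$$\sup|\hat A_d-A_{[d]}|\le d^{-1/2}\max_k\Big|\sum_{l<k}\int_0^1\zeta_l\Big|+d^{-1/2}\max_l\|\zeta_l\|+d^{-1}\sum_l\|\eta_l\|.$$

Apply Doob's inequality to the first term. In the second, bound the squared maximum by the sum of squares, and in the third use the Cauchy–Schwarz inequality. This gives

$$E\big[\sup|\hat A_d-A_{[d]}|^2\,1_{\Omega_d}\big]\le C(B_d^2+d/n).\tag{4.7}$$

The theorem follows from (4.1) and $\sup|A-A_{[d]}|\le\|\alpha-\alpha_{[d]}\|$. □

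**Proof of Theorem 3.1.** Put $\tau=d^{-\beta}+\epsilon$, so that $\rho_l+\epsilon\le C\tau$. Smoothing $\alpha_{[d]}$ gives $\alpha(t)+O(b^\beta+d^{-\beta})$. By (4.4), smoothing $\hat\alpha_d-\alpha_{[d]}$ gives, on $\Omega_d$,

$$\frac1{bd}\sum_l\int_0^1K\Big(\frac{t-t_l-u/d}{b}\Big)\big(\sqrt d\,\zeta_l+\eta_l\big)(u)\,du .$$

At most $Cbd$ cells contribute. The terms in $\eta_l$ therefore sum to $\mathcal O(\tau)$. The terms in $\zeta_l$ are martingale differences, so their sum has second moment at most

$$C\,bd\cdot(bd)^{-2}\cdot d\,\tau^2=C\tau^2/b.\qquad\square$$

**Proof of Theorem 2.3.** The argument for (4.7), applied to $z^1$ alone, shows that its contribution to $\hat A_d-A_{[d]}$ is uniformly $O_P(B_d)$. By (S1), both this contribution and $A-A_{[d]}$ are $o_P(\epsilon)$.

Set $\hat w=0$ off $\Omega_d$. At a grid point $t$, the contribution of $z^2$ is $\epsilon\int_0^t\hat w\,dM$. Within a cell it varies by $\mathcal O(d^{-1/2}\epsilon)$, and the maximum of these variations is $O_P(d^{-1/4}\epsilon)$. It is thus enough to study $\int_0^t\hat w\,dM$, which by (B1) is a martingale for $(\mathcal F_t\vee\mathcal Y)$.

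Regarding $De$ as a constant polynomial, we have

$$e'\hat w(t_l+u/d)=d^{-1/2}(\mathcal G^{-1}De)(u)'\,U(u).$$

Define $w$ by $e'w(t_l+u/d)=(\bar{\mathcal G}^{-1}Q_le)(u)'\,\bar U(u)$. By Lemma 4.2(i), the suprema of $|w|$ and $|\hat w-w|1_{\Omega_d}$ over a cell are $\mathcal O(1)$ and $\mathcal O(d^{-1/2})$. The jumps of the martingale are therefore bounded by a $\mathcal Y$-measurable variable which is $O_P(d^{1/4}n^{-1/2})$.

The average of $w\otimes w$ over cell $l$ has conditional mean $\Theta(t_l)$ given $\mathcal F_{t_l}$, where $\Theta(s)$ is a fixed function of $(Y(s),\sigma(s))$. By (4.6) and dominated convergence, this function is continuous wherever $Y$ has rank $r$ and the form in (A2) is positive definite. The moments of $\Theta(s)$ are bounded, so $s\mapsto\Theta(s)$ is continuous in $L^1(P)$. The weak law for martingale differences now gives

$$\int_0^tw\otimes w\,ds\to\int_0^t\Theta\,ds\quad\text{in probability, for each }t.$$

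The functions $w\otimes w$ are bounded in $L^2(ds\,dP)$. In that space $v_n\to v$, and $v$ can be approximated by processes that are constant on the cells of a fixed grid. It follows that $\int_0^t\hat wv_n\hat w'\,ds\to G(t)$ in probability.

We now use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). If the predictable variations of square integrable martingales converge to a continuous deterministic function and the Lindeberg condition holds, then the martingales converge to the Gaussian martingale with that covariance. Their optional variations converge uniformly to the same function. Apply this conditionally on $\mathcal Y$, along subsequences on which the conditional hypotheses hold almost surely. Since $\hat G=\int\hat w\,d[M]\,\hat w'$, both assertions follow. □

**Proof of Theorem 2.4.** We first show that $\hat B_d$ measures $B_d$. In cell $l$ we have $d\,\hat R_d(t_l+u/d)=F_l^1(u)+F_l^2(u)$, where

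$$F_l^1(u)=\int_0^u(y'\delta_l-U'z^1),\qquad F_l^2(u)=\epsilon N(u)-\int_0^uU'z^2 .$$

Thus $\hat B_d^2=d^{-1}\sum_l\|F_l^1+F_l^2\|^2$. Put $\bar F_l(u)=y(0)'R_l(u)-\int_0^u\bar U'\bar z^1$. Integration by parts gives

$$\int_0^u(y-y(0))'\delta_l=(y(u)-y(0))'R_l(u)-\int_0^u(dy)'R_l .$$

Together with Lemma 4.2 this shows that, on $\Omega_d$,

$$\|F_l^2\|=\mathcal O(\epsilon),\qquad\|\bar F_l\|=\mathcal O(\rho_l),\qquad\|F_l^1-\bar F_l\|=\mathcal O(d^{-1/2}\rho_l).\tag{4.8}$$

Also $\sum_{d\in\mathcal D_n}P(\Omega_d^c)\to0$.

*Width.* Let $\alpha\in\Sigma(\beta,L)$ and $d\ge n^{1/(2\beta+1)}$. Then $B_d\le C\epsilon$, and (4.8) gives $E\hat B_d^21_{\Omega_d}\le C\epsilon^2$. Each such $d$ is rejected on $\Omega_d$ with probability at most $C/\log^2n$, and there are $O(\log n)$ of them. Hence $\hat d\le2n^{1/(2\beta+1)}$ with probability tending to one, which is (2.4).

*A lower bound for the residuals.* The function $\bar U'\bar z^1$ is the orthogonal projection of $y(0)'\delta_l$ on the space $\{\bar U'P:P\in\mathcal P\}$. Taking $P$ with $Q_lP=0$ shows that this space contains all $\mathbb R^r$-valued polynomials of degree less than $m$. Since $y(0)'\delta_l$ is orthogonal to these, so is its projection. Therefore

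$$\|\bar F_l\|\ge\mathrm{dist}\big(y(0)'R_l,\mathcal T(\omega)\big).$$

If $e$ is a leading unit eigenvector of the nonrandom matrix $\int R_lR_l'$, then

$$\|y(0)'R_l\|\ge p^{-1/2}\rho_l\,|y(0)'e|.$$

Apply (B2), then Lemma 4.1(ii) conditionally on $\mathcal F_{t_l}$, and then (4.8). For $0<x<1$ we obtain

$$P\big(\|F_l^1\|<x^2\rho_l/2,\ \Omega_d\big)\le\chi(x)+C/(dx^4),$$

where $\chi(x)\to0$ as $x\downarrow0$, and $\chi$ does not depend on $l$, $d$, $n$ or $\alpha$. Apply Markov's inequality to the share of $\sum\rho_l^2$ carried by the cells where this event occurs. With probability at least $1-2\chi(x)-C/(dx^4)$, the event $\Omega_d$ holds and that share is at most $\frac12$. In that case

$$\Big(d^{-1}\sum_l\|F_l^1\|^2\Big)^{1/2}\ge x^2B_d/4.\tag{4.9}$$

*Coverage.* Let $\|\alpha\|\le L$, so that $B_d\le L$ for every $d$. Call $d\in\mathcal D_n$ *bad* if $B_d>(\log n)^{5/4}\sqrt{d/n}$. This is a nonrandom property, and $\max\mathcal D_n$ is not bad for large $n$.

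If bad values exist, apply (4.9) and the first bound in (4.8) to the largest of them. Letting $n\to\infty$ and then $x\downarrow0$ shows that it is rejected with probability tending to one, uniformly in $\alpha$. We may therefore assume that no $d\ge\hat d$ is bad.

Summing (4.7) over $\mathcal D_n$ after normalization gives

$$\max_{d\in\mathcal D_n}\frac{\sup|\hat A_d-A_{[d]}|}{B_d+\sqrt{d/n}}=O_P\big(\sqrt{\log n}\big).$$

Hence $\sup|\hat A_{\hat d}-A_{[\hat d]}|=O_P\big((\log n)^{7/4}\big)\sqrt{\hat d/n}=o_P(\hat\varrho)$.

The function $A_{[2d]}-A_{[d]}$ is a polynomial of degree at most $m$ on each of $2d$ cells. Its supremum is at most $C\sqrt d$ times its $L^2$ norm, and so at most $C(B_d+B_{2d})/\sqrt d$ by (4.1). Sum over all powers of two $d\ge\hat d$, using $B_d\le L$ when $d>n$. This gives

$$\sup|A-A_{[\hat d]}|\le C(\log n)^{9/4}n^{-1/2},$$

which is $o(\hat\varrho)$ because $\hat d\ge n^{1/(2m+1)}$. This proves (2.3). □

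**Proof of Theorems 2.2 and 3.2.** We use a prior which does not depend on $Y$, and translate it in a direction which does. The argument is a Hellinger version of the van Trees method (Gill and Levit, 1995).

Put $n_*=n^{2\beta/(2\beta+1)}$ and choose $J$ with $2^J\asymp n^{1/(2\beta+1)}$. For Theorem 3.2 let $\Lambda\alpha=\alpha_j(t_*)$ and $h=n_*^{-1/(2\beta+1)}$. For Theorem 2.2 let $\Lambda\alpha=A_j(1)$ and let $h$ be a small constant. In both cases we may assume $[t_*-h,t_*+h]\subset(0,1)$. Take a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=\int\phi=1$, and put $\phi_h(t)=\phi((t-t_*)/h)$.

*The prior.* Let $(\psi_{\nu k})$, $\nu\ge0$, be an orthonormal basis of $L^2(\mathbb R)$ of compactly supported $C^m$ wavelets, with the scaling functions at level $\nu=0$ (Daubechies, 1992). Retain those whose supports meet $[0,1]$, and put

$$\alpha_\theta=\alpha^0+c_0h^\beta\theta_*\phi_h+\sum_{\nu\le J}\sum_ka_\nu\theta_{\nu k}\psi_{\nu k},\qquad a_\nu=c_0\,2^{-\nu(\beta+1/2)}\,2^{-(J-\nu)\beta/2}.$$

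Here $\alpha^0=0$ in case (a). The coordinates of $\theta_*,\theta_{\nu k}\in\mathbb R^p$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and are independent of $\mathcal Y$.

Level $\nu$ has Hölder norm at most $Cc_02^{-(J-\nu)\beta/2}$, and the term in $\phi_h$ has norm at most $Cc_0$. For small $c_0$, every $\alpha_\theta$ therefore lies in $\Sigma(\beta,L)$, and in case (b) the intensity $Y'\alpha_\theta$ is bounded away from zero.

*The direction.* Let $e_j$ be the $j$th coordinate vector and $\Pi_J$ the projection on the levels up to $J$. Set

$$f=\phi_h\,(Q-Q(t_*))e_j,\qquad g=\phi_hQ(t_*)e_j+\Pi_Jf .$$

Since $Y'Q=0$, we have $Y'g=Y'(\Pi_Jf-f)$.

To bound $f$, use the identities

$$Q(s)-Q(t)=Q(s)(I-Q(t))-(I-Q(s))Q(t),$$
$$Q(s)(I-Q(t))=Q(s)(Y(t)-Y(s))Y(t)^+ .$$

The pseudoinverse satisfies $|Y(t)^+|\le\kappa(t)^{-1/2}$, so $E|Q(t)-Q(s)|^2\le C|t-s|$. It follows that $E\|f\|^2\le Ch^2$ and $E\|f(\cdot+s)-f\|^2\le Ch|s|$ for all $s$, with norms taken on $\mathbb R$.

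For $\nu\ge1$ the wavelets have integral zero and compact support, so $\sum_k|\langle f,\psi_{\nu k}\rangle|^2$ is at most $C2^\nu\int_{|s|\le C2^{-\nu}}\|f(\cdot+s)-f\|^2ds$. For $\nu=0$ it is at most $\|f\|^2$. Thus

$$E\sum_k|\langle f,\psi_{\nu k}\rangle|^2\le Ch2^{-\nu},\qquad\nu\ge0.\tag{4.10}$$

The kernel of $\Pi_J$ has uniformly bounded $L^1$ norm in each variable. Hence $E|\Pi_Jf(t_*)|\le Ch^{1/2}$ and $E\int|\Pi_Jf|\le Ch^{3/2}$. The first term of $g$ contributes $Q_{jj}(t_*)$ to $\Lambda g$ in Theorem 3.2, and $hQ_{jj}(t_*)$ in Theorem 2.2. So, with $h$ small enough, there are in both cases constants $c_1,C_1>0$ for which

$$E_1=\{|\Lambda g|\ge c_1,\ \sup|Y|\le C_1\}$$

has probability at least $c_1$.

*The comparison.* Let $\gamma=c_2(hn_*)^{-1/2}$. Define the $\mathcal Y$-measurable vector $\Delta$ by

$$\Delta_*=\frac{\gamma\,Q(t_*)e_j}{c_0h^\beta},\qquad\Delta_{\nu k}=\frac{\gamma\langle f,\psi_{\nu k}\rangle}{a_\nu},$$

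so that $\alpha_{\theta+\Delta}=\alpha_\theta+\gamma g$. Given $\mathcal Y$, let $\mathsf H$ be the Hellinger distance between the laws of $(\theta,X)$ and $(\theta-\Delta,X)$.

The square root of the one-dimensional prior density has a square integrable derivative, so translation of the prior contributes at most $C|\Delta|^2$ to $\mathsf H^2$. If both $\theta$ and $\theta+\Delta$ are in the support of the prior, the squared Hellinger distance between the corresponding laws of $X$ is at most $Cn\gamma^2\|Y'g\|^2$. This holds in both the Wiener and the Poisson case. By (4.10),

$$E[\mathsf H^21_{E_1}]\le C\gamma^2\Big(h^{-2\beta}+h\sum_{\nu\le J}2^{2\nu\beta}2^{(J-\nu)\beta}+nh2^{-J}\Big)\le C\gamma^2(h^{-2\beta}+hn_*)\le Cc_2^2$$

for large $n$.

For any estimator $T$, the events

$$\{|T-\Lambda\alpha_\theta|<\gamma|\Lambda g|/2\}\quad\text{and}\quad\{|T-\Lambda\alpha_{\theta-\Delta}|<\gamma|\Lambda g|/2\}$$

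are disjoint, and their conditional probabilities differ by at most $C\mathsf H$. The first therefore has conditional probability at most $(1+C\mathsf H)/2$. Integrating over $E_1$ gives

$$P\big(|T-\Lambda\alpha_\theta|\ge c_1\gamma/2\big)\ge(c_1-Cc_2)/2\ge c_1/4$$

for small $c_2$. Since the prior is independent of $\mathcal Y$, the left side is an average over deterministic members of $\Sigma(\beta,L)$. Finally, $\gamma\asymp n^{-\beta/(2\beta+1)}$ in Theorem 2.2, and $\gamma\asymp h^\beta=n^{-2\beta^2/(2\beta+1)^2}$ in Theorem 3.2. □

**Proof of Theorem 3.3.** Write $t=t_l+u/d$. On this cell the fitted drift has the form $P_0+P_1\omega$, with $\hat\alpha_{d,2}(t)=\sqrt d\,P_1(u)$. Let $w_u$ represent the functional $P_0+P_1\omega\mapsto P_1(u)$ in the space of functions (4.3). By Lemma 4.1(i), $w_u$ is almost surely well defined, nonzero and continuous in $u$. Its law does not depend on $n$, $d$ or $l$.

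For each $u$, some $\phi$ in a countable $L^2$-dense subset of $C_c^\infty(0,1)$ has $P(\langle w_u,\phi\rangle\ne0)>0$. By continuity and the compactness of $[0,1]$, there are $c>0$ and a finite set of such functions with the following property: for every $u$, one of them satisfies $P(|\langle w_u,\phi\rangle|>c)>c$.

For this $\phi$ take $\alpha_2=0$ and $\alpha_1(s)=c_0d^{-\beta}\phi(d(s-t_l))$. Then $\alpha\in\Sigma(\beta,L)$ for small $c_0$, and

$$\hat\alpha_{d,2}(t)=c_0d^{1/2-\beta}\langle w_u,\phi\rangle+\frac d{\sqrt n}\int_0^1w_u\,dN .$$

Given $\omega$, the last integral is centered normal with standard deviation $\|w_u\|\ge|\langle w_u,\phi\rangle|/\|\phi\|$. With conditional probability greater than $0.15$, it has the sign of the first term and exceeds $\|w_u\|$ in absolute value. The theorem follows. □

### Appendix: proof of Lemma 4.1

(i) Let $x>0$ be small and let $E_x=\{\sup|\omega|\le x^{-1/4}\}$. Then $P(E_x^c)=O(x^k)$ for every $k$. Fix $(P_0,\dots,P_q)$ on the unit sphere, and let $f$ be given by (4.3).

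If $\|P_i\|<x^{1/2}$ for all $i\ge1$, then $\|f\|\ge\frac12$ on $E_x$. Otherwise, by equivalence of norms on polynomials, some $P_i$ with $i\ge1$ satisfies $|P_i|\ge cx^{1/2}$ on an interval $[a,a+c]$. Condition on the other coordinates of $\omega$, and on $\omega_i$ up to time $a$. By the inequality of Anderson (1955), translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence

$$P(\|f\|\le2x)\le P\Big(\int_0^c\omega_1^2\le Cx\Big).$$

The right side is $O(x^k)$ for every $k$, as one sees by projecting $\omega_1$ on $2k$ of its Karhunen–Loève coordinates.

The unit sphere has an $x^2$-net whose size is a fixed power of $1/x$. On $E_x$, passing to the nearest point of the net changes $\|f\|$ by at most $Cx^{7/4}\le x$. A union bound gives $P(\lambda(\omega)\le x^2)=O(x^k)$ for every $k$, which proves (i).

(ii) Let $\tilde\omega$ be an independent copy of $\omega$. By (i) for the $2q$-dimensional process $(\omega,\tilde\omega)$, almost surely any function of the form (4.3) for both $\omega$ and $\tilde\omega$ is a polynomial of degree less than $m$. Thus $\mathcal T(\omega)\cap\mathcal T(\tilde\omega)=\{0\}$ a.s. These spaces are finite dimensional, so

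$$\vartheta=\min\{\mathrm{dist}(g,\mathcal T(\tilde\omega)):g\in\mathcal T(\omega),\ \|g\|=1\}>0\quad\text{a.s.}$$

If a unit vector $F$ lies within $x\le\frac12$ of both spaces, then $\vartheta\le4x$. By independence,

$$P\big(\mathrm{dist}(F,\mathcal T(\omega))\le x\big)^2\le P(\vartheta\le4x).$$

The right side does not depend on $F$ and tends to zero with $x$. □
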